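\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,d}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\trdeg}{trdeg}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
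\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Rational First Integrals and A Priori Integral Persistent Excitation in Resonant Wave Clusters with Generic Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conservation law that is not known in advance can destroy the persistent excitation of a polynomial regressor. This paper excludes such laws for Hamiltonian wave networks of any size. Consider a connected cluster of resonant three-wave interactions between distinct modes of positive frequency. Unless it is one particular four-mode cluster, the kite, for almost all couplings every rational first integral is a rational function of the Hamiltonian and the Manley--Rowe invariants. The kite is a true exception. The same conclusion holds for connected clusters with at least two independent interactions of arbitrary orders $\ge3$, provided that the linear or nonlinear frequency shifts are also generic. In both cases, along almost every trajectory, a polynomial regressor is integrally persistently exciting if and only if its components are linearly independent modulo the known conservation laws.
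\end{abstract}

\section{Introduction}

Algorithms that estimate the parameters of a dynamical system are reliable when their regressor is persistently exciting \cite{NA}. In an autonomous system no input is available to produce this property, so it has to be deduced from the equations \cite{PSA}, whose coefficients are the very quantities being sought.

Semenov and Fradkov \cite{SF} showed how this can be done for conservative polynomial ODEs. If a determinant of Lie derivatives does not vanish identically, then the state vector has integral persistent excitation (IPE) along almost every trajectory. They checked the determinant for one resonant triad, and named polynomial regressors and resonant cascades as the next applications.

Two difficulties appear at that point. First, the determinant must be evaluated anew for each network and each regressor. Second, for nonlinear regressors it may vanish identically. Every rational first integral confines each trajectory to an algebraic hypersurface, and so deprives some regressor of excitation; see also \cite{Shu}. An \emph{a priori} answer for all polynomial regressors therefore requires a complete list of the rational first integrals of the network.

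For clusters of resonant triads this list is of independent interest in discrete wave turbulence. The invariants that are linear in the intensities of the modes were determined for all clusters by Harper, Bustamante and Nazarenko \cite{HBN}. Further integrals are known for particular clusters and particular ratios of couplings \cite{MCL,Rom,KB}, and Painlev\'e analysis and simulations indicate that other small clusters are not integrable \cite{MCL,KB}. Nonintegrability has been proved for cubic resonant Hamiltonians with three modes by Duistermaat \cite{Dui} and Christov \cite{Chr}. For a continuum of waves, the corresponding question is the subject of the Zakharov--Schulman theory \cite{ZS}. We are not aware of an earlier result that excludes integrals of all degrees for clusters of arbitrary size and shape.

We prove such a result for generic couplings. Among all connected triad clusters with distinct modes, exactly one has a hidden rational integral. This is stronger than nonintegrability, since not even one additional integral is allowed. A second theorem treats interactions of any order with generic frequency shifts. Each theorem yields a necessary and sufficient condition for IPE of every polynomial regressor, with no determinant to evaluate.

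The proof uses Poincar\'e's perturbation condition for first integrals, together with the idea of Kozlov and Ziglin that branching in complex time obstructs them \cite{Koz,Zig}. We show that a dominant pair of triads acts on the rest of the network like a set of independent controls. A bracket computation, similar in spirit to those used for local controllability of spin networks \cite{BBBG}, then spreads through the whole cluster.

Section \ref{sec:prelim} defines integral excitation and wave clusters, and Section \ref{sec:problem} poses the problem. The results are stated in Section \ref{sec:main} and applied to a resonant cascade in Section \ref{sec:example}. Section \ref{sec:concl} discusses their limits. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Integral Excitation of a Polynomial Regressor}

We identify $\CC^n$ with $\R^{2n}$. A \emph{polynomial regressor} is a real polynomial map $\phi:\R^{2n}\to\R^l$.

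\begin{definition}[Integral excitation]
The regressor $\phi$ has \emph{IPE} along a bounded trajectory $A(t)$ if the least eigenvalue of
\[
G_T=\frac1T\int_0^T\phi(A(t))\phi(A(t))^\top\dd t
\]
has a positive lower limit as $T\to\infty$.
\end{definition}

The choice $\phi(A)=(A,1)$ gives the affine excitation of \cite{SF}.

\subsection{Interactions and Manley--Rowe Invariants}

Let $A_1,\dots,A_n\in\CC$ be the amplitudes of $n$ modes, and let $I_j=|A_j|^2$ be their \emph{actions}. An \emph{interaction} is a vector $\tau\in\ZZ^n$. Its \emph{order} is $\sum_j|\tau_j|$, its \emph{modes} are the $j$ with $\tau_j\ne0$, and its monomial is
\[
a^\tau=\prod_{\tau_j>0}A_j^{\tau_j}\prod_{\tau_j<0}\bar A_j^{-\tau_j}.
\]
A \emph{cluster} is a finite nonempty set $\cT$ of interactions, no two of which are opposite. For $\xi\in\R^n$ put $N_\xi=\sum_j\xi_jI_j$. The \emph{Manley--Rowe invariants} of $\cT$ are the functions $N_\xi$ with $\xi\perp\cT$. We fix a basis $N=(N_1,\dots,N_J)$ of them, where $J=n-\rank\cT$.

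\section{Problem Statement}\label{sec:problem}

Consider the Hamiltonian system
\begin{equation}\label{eq:system}
i\dot A_j=\frac{\partial H}{\partial\bar A_j},\qquad
H=h(I_1,\dots,I_n)+\sum_{\tau\in\cT}\bigl(Z_\tau a^\tau+\bar Z_\tau a^{-\tau}\bigr).
\end{equation}
The numbers $Z_\tau\in\CC$ are the \emph{couplings}, and the real polynomial $h$ describes frequency shifts. The functions $H,N_1,\dots,N_J$ are first integrals.

\begin{assumption}[Conditions]\label{ass}
The cluster satisfies the following.
\begin{enumerate}[label=(A\arabic*)]
\item Every interaction has order at least $3$.
\item The sets of modes of the interactions cover $\{1,\dots,n\}$ and form a connected hypergraph.
\item Some vector $\omega\in\R^n$ with positive entries is orthogonal to $\cT$.
\end{enumerate}
\end{assumption}

Condition (A3) is the resonance condition for the frequencies $\omega_j$. It makes the sets $\{N_\omega\le r\}$ compact and invariant. The flow preserves Lebesgue measure on them.

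\begin{definition}[Triad cluster]
A cluster satisfying Assumption \ref{ass} is a \emph{triad cluster} if all its interactions have order $3$ and $\omega$ can be chosen with pairwise distinct entries.
\end{definition}

The interactions are then \emph{triads} $\pm(e_i+e_j-e_k)$. The \emph{degenerate} case $i=j$, second harmonic generation, is allowed. Physical frequencies may coincide as long as the modes have distinct wave vectors $\mathbf k_j$ and momentum is conserved: one replaces $\omega_j$ by $\omega_j+\ell\cdot\mathbf k_j$ with a small generic $\ell$. Thus distinctness is the usual physical requirement on a cluster \cite[Section 4]{HBN}.

For an initial state $A^0$, let $\cI(A^0)$ be the polynomial ideal generated by
\[
H-H(A^0),\quad N_1-N_1(A^0),\quad\dots,\quad N_J-N_J(A^0).
\]
Its elements vanish along the trajectory. Hence $\phi$ cannot have IPE if $c\cdot\phi\in\cI(A^0)$ for some vector $c\ne0$. The question is: for which clusters is this the only obstruction, for almost all parameters and initial states?

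\section{Main Results}\label{sec:main}

The \emph{kite} is the triad cluster $\{e_1+e_2-e_3,\ e_1+e_3-e_4\}$ on four modes, up to renumbering and signs. Rational functions below are rational in $A$ and $\bar A$.

\begin{theorem}[Absence of hidden integrals in triad clusters]\label{thm:main}
Let $\cT$ be a triad cluster other than the kite, let $h=0$, and fix the arguments of the couplings arbitrarily. Then for Lebesgue-almost all moduli $(|Z_\tau|)_{\tau\in\cT}$, every rational first integral of \eqref{eq:system} is a rational function of $H,N_1,\dots,N_J$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The exception is necessary. Integrability of the kite is known \cite{Rom}; we record the integral so that it can be checked.

\begin{proposition}[The kite]\label{prop:kite}
Let $h=0$ and let the couplings $Z_1,Z_2$ of the kite be nonzero. Rotate the phases of the modes so that they are real. Then
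\[
F=L^2+16Z_1^2Z_2^2I_2I_4-8Z_1Z_2\operatorname{Re}\bigl[(Z_2^2-Z_1^2)A_1^2A_2\bar A_4+(Z_1^2+Z_2^2)A_3^2\bar A_2\bar A_4\bigr],
\]
where $L=(Z_2^2-Z_1^2)I_1-(Z_1^2+Z_2^2)I_3$, is a first integral functionally independent of $H,N_1,N_2$.
\end{proposition}

With generic frequency shifts the exception disappears, and neither the order of the interactions nor the distinctness of the modes matters.

\begin{theorem}[Interactions of arbitrary order]\label{thm:order}
Let $\cT$ satisfy Assumption \ref{ass}, with $\rank\cT\ge2$. Fix an integer $e\ge1$ and the arguments of the couplings. Then for Lebesgue-almost all pairs consisting of the moduli $(|Z_\tau|)$ and a real homogeneous polynomial $h$ of degree $e$, every rational first integral of \eqref{eq:system} is a rational function of $H,N_1,\dots,N_J$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:order}.
\end{proof}

The case $e=1$ describes detuned clusters. The case $e=2$ includes exactly resonant four-wave clusters with generic self- and cross-phase modulation.

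\begin{corollary}[A priori criterion for IPE]\label{cor}
In the setting of Theorem \ref{thm:main} or Theorem \ref{thm:order}, for almost all parameters there is a set $X_0\subset\CC^n$ of full measure with the following property. For every $A^0\in X_0$ and every polynomial regressor $\phi$, the limit $G=\lim_{T\to\infty}G_T$ exists and
\begin{equation}\label{eq:kernel}
\ker G=\{c:\ c\cdot\phi\in\cI(A^0)\}.
\end{equation}
Thus $\phi$ has IPE if and only if its components are linearly independent modulo $\cI(A^0)$.

In the setting of Theorem \ref{thm:main}, the elements of $\cI(A^0)$ of degree at most $d$ are the polynomials
\begin{equation}\label{eq:degrees}
p_0\,(H-H(A^0))+\sum_{k=1}^Jp_k\,(N_k-N_k(A^0)),\qquad\deg p_0\le d-3,\quad\deg p_k\le d-2.
\end{equation}
In that setting, if $\phi$ lists all monomials of degree at most $d$, then $\rank G$ is the coefficient of $s^d$ in
\begin{equation}\label{eq:series}
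\frac{(1-s^2)^J(1-s^3)}{(1-s)^{2n+1}}.
\end{equation}
\end{corollary}

Proposition \ref{prop:kite} and Corollary \ref{cor} are proved in Appendix \ref{app:rest}.

\begin{remark}
Some couplings must be excluded in Theorem \ref{thm:main}. For example, if the triads $A_1A_2\bar A_3$ and $A_1A_4\bar A_5$ have equal couplings, then $A_2\bar A_4+A_3\bar A_5$ is conserved.
\end{remark}

\begin{remark}
For a triad cluster with $h=0$ the vector field is homogeneous, so each homogeneous term of a first integral analytic at the origin is conserved. Under Theorem \ref{thm:main}, such integrals are therefore functionally dependent on $H,N$. Since $J+1<n$ as soon as there are two triads, the single triads and the kite are the only triad clusters that are generically Liouville integrable with rational or analytic integrals.
\end{remark}

\section{Illustrative Example}\label{sec:example}

Consider the resonant cascade of Vladimirova, Shavit and Falkovich \cite{VSF},
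\begin{equation}\label{eq:fib}
H=\sum_{j=1}^{n-2}Z_j\bigl(A_jA_{j+1}\bar A_{j+2}+\bar A_j\bar A_{j+1}A_{j+2}\bigr),\qquad Z_j>0.
\end{equation}
It is a triad cluster with the Fibonacci frequencies $\omega=(1,2,3,5,8,\dots)$. Its Manley--Rowe invariants are the $N_\xi$ with $\xi_{j+2}=\xi_j+\xi_{j+1}$, so $J=2$. For $n=3$ it is, up to scaling, the model of \cite{SF} with positive coefficients. For $n=4$ it is the kite.

\subsection{Application of the Main Theorem to the Cascade}

Let $n\ge5$. By Theorem \ref{thm:main}, for almost all couplings the cascade has exactly three independent rational first integrals, whatever its length.

Let $\phi$ be a real basis of the span of all monomials in $A,\bar A$ of degree at most two, with $I_1$ and $I_2$ left out. Every nonzero Manley--Rowe invariant involves $I_1$ or $I_2$. By \eqref{eq:kernel} and \eqref{eq:degrees}, $\phi$ has IPE along almost every trajectory. The right-hand side of every resonant three-wave system on these modes is linear in $\phi$. A regression of $\dot A$ on $\phi$ along one such trajectory therefore determines both the list of triads and their couplings.

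For larger regressors the loss of excitation is known in advance. When $n=5$ there are $286$ monomials of degree at most three, and \eqref{eq:series} gives $\rank G=286-2\cdot11-1=263$.

\section{Conclusion}\label{sec:concl}

For generic couplings we have found all rational first integrals of every triad cluster except the kite, and we have done the same for clusters of any order and rank at least two with generic frequency shifts. Integral excitation of any polynomial regressor along almost every trajectory can then be read off from the known conservation laws.

The exceptional null set of parameters is not described. In particular, the theorems do not decide a prescribed family such as the power-law couplings used in \cite{VSF}. They assert neither ergodicity nor excitation that is uniform over all time windows. Exact resonances of order four or more with $h=0$ are also left open.

\begin{appendices}

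\section{Algebraic Lemmas}\label{app:alg}

From now on $a_j=A_j$ and $a_{-j}=\bar A_j$ are independent complex variables, and $\cK=\CC(a)$. A bar over a function denotes the substitution $a_j\leftrightarrow a_{-j}$. The Poisson bracket is normalized by $\{a_j,a_{-j}\}=1$ for $j>0$, so that \eqref{eq:system} reads $\dot f=-iDf$ with $D=\{\cdot,H\}$. The \emph{exponent} $m(u)\in\ZZ^n$ of a monomial $u$ is defined additively by $m(a_{\pm j})=\pm e_j$. Then
\[
\{u,N_\xi\}=\langle m(u),\xi\rangle\,u.
\]

Let $\cC\subset\cK$ be the field of first integrals of $D$, and let $\nu(D)$ be its transcendence degree over the ground field. A function is \emph{exact} if it lies in $D\cK$, and $\equiv$ means equality modulo exact functions. Exact functions form a vector space over $\cC$. For a system \eqref{eq:system} satisfying (A3), \emph{the function $1$ is not exact}: a primitive would grow linearly along real trajectories, contrary to Poincar\'e recurrence.

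The first lemma is a form of the Wronskian method; compare \cite{Per}. Let $W_d$ be the matrix with entries $D^k\mu$, where $k\ge0$ and $\mu$ runs over the monomials of degree at most $d$.

\begin{lemma}[Counting integrals]\label{lem:count}
The rank of $W_d$ over $\cK$ grows like $d^{\,2n-\nu(D)}$. If $D_z$ depends polynomially on complex parameters $z$, then $\min_z\nu(D_z)$ is the value of $\nu$ over the ground field $\CC(z)$. This minimum is attained for almost all real $z$. If the family has rational coefficients, it is attained whenever the coordinates of $z$ are algebraically independent over $\QQ$.
\end{lemma}

\begin{proof}
By the Wronskian criterion, $\rank W_d$ is the dimension over $\cC$ of the span of the monomials of degree at most $d$. This is the Hilbert function of the finitely generated $\cC$-algebra $\cC[a]$, whose dimension is $2n-\nu(D)$. Specializing $z$ cannot raise any of these ranks. It preserves all of them as long as one chosen nonzero minor for each $d$ remains nonzero.
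\end{proof}

\begin{lemma}[Poincar\'e's condition]\label{lem:poincare}
Let $\eps$ be an indeterminate, and let $D_0+\eps D_1$ have $\nu$ independent first integrals over $\CC(\eps)$. Then there are $\nu$ algebraically independent functions $P\in\cK$ with $D_0P=0$ and $D_1P\in D_0\cK$.
\end{lemma}

\begin{proof}
Let $\mathcal F\subset\cK(\eps)$ be the field of first integrals, and let $\mathcal F_0\subset\cK$ be its residue field for the $\eps$-adic valuation. Elements of $\cK$ algebraically independent over $\mathcal F_0$ are algebraically independent over $\mathcal F$: otherwise, divide a relation by a coefficient of least valuation and set $\eps=0$. Hence $\trdeg(\cK/\mathcal F_0)\le2n-\nu$. Each $P\in\mathcal F_0$ is the first term of an integral $P+\eps P_1+\cdots$, so $D_0P=0$ and $D_1P=-D_0P_1$.
\end{proof}

\begin{lemma}[Monomial integrals]\label{lem:monomial}
Let $\cK=\cK_0(x_1,\dots,x_l)$ be purely transcendental over a subfield $\cK_0$, with $D\cK_0\subset\cK_0$ and $Dx_i/x_i\in\cK_0$. If $\cC\not\subset\cK_0$, then there is a first integral $g\,x_1^{n_1}\cdots x_l^{n_l}$ with $0\ne g\in\cK_0$ and integers $n_i$ not all zero.
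\end{lemma}

\begin{proof}
Write an integral outside $\cK_0$ as $P_1/P_2$ with coprime $P_1,P_2\in\cK_0[x]$. Then $DP_1=\kappa P_1$ and $DP_2=\kappa P_2$ for a polynomial $\kappa$. Since $D$ does not raise degrees, $\kappa\in\cK_0$. Every term of $P_1$ and $P_2$ then satisfies the same equation. Take the ratio of two terms with different exponents.
\end{proof}

Let $H_\cB$ be a Hamiltonian of the form \eqref{eq:system} with a nonempty set of interactions $\cB\subset\cT$ and nonzero couplings. We regard it as a function of a specified set of \emph{inner} modes, and call the other modes \emph{outer}. Let $N^\cB=(N_{\xi_1},N_{\xi_2},\dots)$ be a basis of the Manley--Rowe invariants of $\cB$ that involve only inner modes.

We call $H_\cB$ \emph{complete} if its rational first integrals in the inner variables are algebraic over $\CC(H_\cB,N^\cB)$. By the Wronskian criterion, adjoining the outer variables as constants does not change $\trdeg(\cK/\cC)$. So for a complete $H_\cB$, each $P\in\cC$ is an algebraic function of the independent quantities $H_\cB$, $N^\cB$ and the outer variables. We write $\tilde P$ for the local holomorphic function of $a$ obtained by freezing the argument $H_\cB$ at a constant value.

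The \emph{weight} of a common eigenfunction of the operators $\{\cdot,N_{\xi_k}\}$ is its list of eigenvalues. Two inner monomials have equal weights exactly when their exponents differ by an element of $\spn\cB$.

\begin{lemma}[Calculus modulo exact functions]\label{lem:calc}
Let $H_\cB$ be complete and $D=\{\cdot,H_\cB\}$.
\begin{enumerate}
\item If a sum of functions of distinct weights is exact, then so is each summand.
\item Let $P\in\cC$, let $u$ be an inner monomial, and let $S$ be a polynomial in the outer variables. Put
\[
L_{u,S}P=\{P,S\}-S\sum_k\langle m(u),\xi_k\rangle\frac{\partial P}{\partial N_{\xi_k}}\in\cC.
\]
Then $\{P,uS\}\equiv u\,L_{u,S}P$, and $\{\tilde P,uS\}=u\,\widetilde{L_{u,S}P}$.
\item Suppose that the coefficients of $H_\cB$ lie in $\QQ[z]$, where $z$ is a tuple of algebraically independent numbers. If an inner monomial $u$ of nonzero weight is exact, then there are an invariant $N_\xi$ of $\cB$ with rational $\xi$ and a function $Q\in\QQ(z)(a)$, both in the inner variables, such that
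\[
DQ=u,\qquad\{Q,N_\xi\}=Q.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The operators $\{\cdot,N_{\xi_k}\}$ commute with $D$. They therefore act on $\cK/D\cK$, where eigenvectors of distinct weights are linearly independent.

(2) This is the chain rule. The only further term in $\{P,uS\}$ is $-(\partial P/\partial H_\cB)\,S\,Du$, which is exact.

(3) Giving the outer variables generic values, we obtain a primitive in the inner variables. Its coefficients solve polynomial equations and inequations over $\QQ(z)$, so there is a primitive with coefficients algebraic over $\QQ(z)$. The average $Q'$ of its conjugates is a primitive in $\QQ(z)(a)$. Choose a rational $\xi\perp\cB$, supported on the inner modes, with $\langle m(u),\xi\rangle=1$. Put $R=\{\cdot,N_\xi\}$ and $Q=RQ'$. Then $DQ=Ru=u$, so $Q-Q'\in\cC$. By completeness $R(Q-Q')=0$, that is, $RQ=Q$.
\end{proof}

\begin{lemma}[Level sets]\label{lem:prime}
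In the setting of Theorem \ref{thm:main} or \ref{thm:order}, for almost all parameters the ideal $(H-E,N-c)$ is prime, of dimension $2n-J-1$, for all $(E,c)$ outside a proper algebraic set. Consequently $\CC(H,N)$ is algebraically closed in $\cK$.
\end{lemma}

\begin{proof}
Where $a_1\cdots a_n\ne0$, use the coordinates $(a_j,I_j)_{j>0}$. There $\{N=c\}$ is the product of $(\CC^*)^n$ and an affine space, hence irreducible. For fixed generic actions, the term of $H$ belonging to $\tau$ is a nonconstant function of $y_\tau=\prod_ja_j^{\tau_j}$.

Suppose $\rank\cT\ge2$. The parameters enter $H$ linearly, and the functions they multiply define a map on $\{N=c\}$ whose image has dimension at least two. By Bertini's theorem \cite[Th\'eor\`eme 6.3]{Jou}, the preimage of a general affine hyperplane under such a map is irreducible. Irreducibility of fibres is a constructible condition, so it holds on a dense Zariski open set of parameters and values $(E,c)$.

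Otherwise $\cT$ is a single triad, $y_\tau$ is a coordinate on the torus, and the actions range over a line. The equation $H=E\ne0$ is quadratic in $y_\tau$, with coprime coefficients. Its discriminant is a cubic polynomial on the line, so it is irreducible.

A general fibre of the dominant map $(H,N)$ is reduced and has no component in $\{a_1\cdots a_n=0\}$. This proves the first claim. A rational function algebraic over $\CC(H,N)$ is constant on the irreducible general fibres, so it lies in $\CC(H,N)$.
\end{proof}

By Lemmas \ref{lem:count} and \ref{lem:prime}, each of the two theorems reduces to finding \emph{one} value of the parameters for which $\nu(D)\le J+1$.

\section{A Single Triad}\label{app:triad}

Let $H_\tau=a^\tau+a^{-\tau}$ for a triad $\tau$, whose modes are the inner ones. Let $x_1,x_2,x_3$ be the factors of $a^\tau$, and let $y_i$ be the variable conjugate to $x_i$. After multiplying the variables by suitable complex constants, $\{x_i,y_i\}=1$ and $H_\tau$ is a constant multiple of
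\[
E=X-Y,\qquad X=x_1x_2x_3,\qquad Y=y_1y_2y_3.
\]
These constants do not affect the statements below. Writing a dot for $\{\cdot,E\}$, we have
\begin{equation}\label{eq:triad}
\dot x_i=-y_jy_k,\qquad\dot y_i=-x_jx_k,\qquad\{i,j,k\}=\{1,2,3\}.
\end{equation}
A degenerate triad is the restriction of \eqref{eq:triad} to $x_1=x_2$, $y_1=y_2$, with $\{x_1,y_1\}=\frac12$.

Put $q_i=x_iy_i$, $\wp=(q_1+q_2+q_3)/3$ and $\beta_i=q_i-\wp$. The $\beta_i$ sum to zero and span the Manley--Rowe invariants. From \eqref{eq:triad},
\begin{equation}\label{eq:wp}
\dot q_i=-X-Y,\qquad
\dot\wp^2=E^2+4\prod_i(\wp+\beta_i),\qquad
\frac{\dot x_i}{x_i}=-\frac Y{q_i}=\frac{\dot\wp+E}{2(\wp+\beta_i)}.
\end{equation}

\begin{lemma}\label{lem:one}
$H_\tau$ is complete.
\end{lemma}

\begin{proof}
Let $\cK_0=\CC(q_1,q_2,q_3,X)$. The derivation is nonzero on $\cK_0$, and $\cK_0$ has transcendence degree one over $\CC(E,\beta)$. So it suffices to show that all integrals lie in $\cK_0$. If not, Lemma \ref{lem:monomial} gives an integral $P=g\,x_1^{n_1}x_2^{n_2}$ with $(n_1,n_2)\ne0$, where $n_2=0$ in the degenerate case.

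Let $R$ be the derivation with $Rx_i=\xi_ix_i$ and $Ry_i=-\xi_iy_i$, where $\xi=(1,1,-2)$. The vector field $V=\{\cdot,E\}-R$ vanishes at
\[
x_1=x_2=y_1=y_2=\sqrt2,\qquad x_3=1,\qquad y_3=-1.
\]
Its linearization there has characteristic polynomial $\lambda^4(\lambda^2-12)$, or $\lambda^2(\lambda^2-12)$ in the degenerate case.

We have $VP=-(n_1+n_2)P$. The ratio of the lowest Taylor forms of the numerator and denominator of $P$ satisfies the same equation for the linearization. In lowest terms it is a ratio of polynomial eigenfunctions of a linear vector field. Hence $n_1+n_2\in\sqrt{12}\,\ZZ$, so $n_1+n_2=0$. This is already a contradiction in the degenerate case. In the other case, exchanging the indices $2$ and $3$ gives also $n_1-2n_2=0$, again a contradiction.
\end{proof}

By \eqref{eq:wp}, along a generic solution $\wp$ is a Weierstrass function. Place one of its poles at $t=0$, so that $\wp=t^{-2}+O(t^2)$. Integrating the last equation of \eqref{eq:wp} and using $y_i=q_i/x_i$, we obtain Laurent series
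\begin{equation}\label{eq:laurent}
x_i=c_i\Bigl(\frac1t+\frac{\beta_i}2t+\frac E6t^2+O(t^3)\Bigr),\qquad
y_i=\frac1{c_i}\Bigl(\frac1t+\frac{\beta_i}2t-\frac E6t^2+O(t^3)\Bigr).
\end{equation}
Let $\Res f$ be the residue at $t=0$ of a rational function $f$ along such a solution, with the outer variables held constant. An exact function has zero residue.

\begin{lemma}[Residues]\label{lem:res}
Let $i,j$ denote different modes. The following statements hold, as do their images under $x\leftrightarrow y$.
\begin{enumerate}
\item The monomial $x_i$ is not exact. If $\tau$ is nondegenerate, $x_i^2y_j$ is not exact.
\item Let $v=x_iy_j$ or $v=x_i^2$, where in the second case $i=3$ if $\tau$ is degenerate. Then $v$ has a primitive $U$ of the same weight, and $\Res\{U,b\}\ne0$ for $b=x_i$ and for $b=y_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The exchange $x\leftrightarrow y$ preserves \eqref{eq:triad} and changes the sign of the bracket, so the mirror statements follow from the stated ones. By \eqref{eq:laurent}, quadratic monomials have zero residue, and
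\begin{equation}\label{eq:res}
\Res x_i=c_i,\qquad\Res x_i^3=\tfrac32c_i^3\beta_i,\qquad\Res x_i^2y_j=\frac{c_i^2}{2c_j}(\beta_i-\beta_k).
\end{equation}
This gives (1).

Let $v=x_iy_j$ and $\Delta=q_j-q_i=\beta_j-\beta_i$. Both $x_i$ and $y_i$ satisfy $\ddot f=(2\wp-\beta_i)f$. Hence a primitive of $v$ is
\[
U=\frac{\dot x_iy_j-x_i\dot y_j}{\Delta}=\frac{x_i^2x_k-y_j^2y_k}{\Delta}
=\frac{c_i}{c_j}\Bigl(-\frac1t+\frac E\Delta+O(t)\Bigr).
\]
Thus $\Res(Ub)$ is a nonzero multiple of $E/\Delta$. Differentiation gives $\{U,b\}=-Ub/\Delta$, unless $b$ belongs to the repeated mode of a degenerate triad. That case is, up to symmetry, $v=x_1y_3$ and $b=x_1$, and then $\{U,b\}=(y_3^2-Ub)/(2\Delta)$. In every case the residue is nonzero.

Let $v=x_i^2$ and $W=y_j^2y_k^2-x_i^2(q_j+q_k-q_i)$. Since $y_jy_k=-\dot x_i$ and $\ddot x_i=(q_j+q_k)x_i$,
\[
\dot W=2x_i\dot x_iq_i-x_i^2\dot\wp=E\,x_i^2 .
\]
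So $U=W/E$ is a primitive. For both choices of $b$, also in the degenerate case, $\{W,b\}=-vb$. Therefore
\[
\{U,b\}=\frac{U\dot b-vb}E\equiv-\frac{2vb}E,
\]
and the residue is nonzero by \eqref{eq:res}.
\end{proof}

\section{Technical Lemmas for the Main Theorem}\label{app:tech}

In this appendix $\cT$ is a triad cluster, $h=0$, and the couplings are real. The \emph{frequency} of a monomial $u$ is $\langle m(u),\omega\rangle$. Since the $\omega_j$ are positive and distinct, a monomial of degree at most one is determined by its frequency. In particular, \emph{two factors of a triad monomial determine the third}. We also use the identity
\begin{equation}\label{eq:sl2}
\{w,\bar w\}=\kappa_wN_{m(w)},\qquad\kappa_w\in\{1,-1,2\},
\end{equation}
valid for every quadratic monomial $w$ that is not an action.

\begin{lemma}[One action controls the cluster]\label{lem:lie}
Let the numbers $Z_\tau^2$ be linearly independent over $\QQ$. If a germ $P$ of a holomorphic function Poisson commutes with $H$ and with one action $I_j$, then $dP\wedge dN_1\wedge\dots\wedge dN_J=0$.
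\end{lemma}

\begin{proof}
The rational functions that commute with $P$ form a field $\cA$. It is closed under the bracket and algebraically closed in $\cK$. Call a mode \emph{marked} if its action lies in $\cA$. We show that all modes are marked.

Write $H=\sum_uuS_u$, where $u$ runs over monomials in the marked modes and $S_u$ depends on the other modes. Distinct $u$ in this sum have distinct exponents. Taking brackets with the marked actions separates the terms, so each $uS_u$ lies in $\cA$.

Suppose that some mode is unmarked. By connectedness, $S=S_u\ne0$ for some $u$ of degree $1$ or $2$. Both $uS$ and $\bar u\bar S$ lie in $\cA$, and $u\bar u$ and $\{u,\bar u\}$ are polynomials in the marked actions. The identities
\begin{equation}\label{eq:two}
(uS)(\bar u\bar S)=u\bar u\,S\bar S,\qquad
\{uS,\bar u\bar S\}=\{u,\bar u\}S\bar S+u\bar u\{S,\bar S\}
\end{equation}
show that $S\bar S$ and $\{S,\bar S\}$ lie in $\cA$.

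If $\deg u=2$, then $S$ is a multiple of a single variable. So $S\bar S$ is a multiple of an unmarked action, a contradiction.

If $\deg u=1$, then $S=\sum_wZ_ww$, where the $w$ are quadratic monomials and $Z_w$ is the coupling of the triad $uw$. Different $w$ have no common factor, so $\{w,\bar w'\}=0$ for $w\ne w'$. By \eqref{eq:sl2},
\[
\{S,\bar S\}=\sum_{w}\kappa_wZ_w^2N_{m(w)}.
\]
The bracket with this function multiplies $uw$ by $\sum_{w'}\kappa_{w'}Z_{w'}^2\langle m(w),m(w')\rangle$. If these eigenvalues agree for $w_1$ and $w_2$, rational independence makes $m(w_1)-m(w_2)$ orthogonal to every $m(w')$, and so $w_1=w_2$. Hence each $uw$ lies in $\cA$, and likewise each $\bar u\bar w$. Now \eqref{eq:two}, with $w$ in place of $S$, gives $w\bar w\in\cA$ and $N_{m(w)}\in\cA$. The actions of the modes of $w$ are algebraic over these two functions. So these modes are marked, a contradiction.

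Thus all actions lie in $\cA$, and hence so do all $a^\tau$. Near a generic point $P$ is then a function of the actions, and $\{a^\tau,P\}=0$ means that $\sum_j\tau_j\,\partial P/\partial I_j=0$. This is the claim.
\end{proof}

For the rest of this appendix \emph{the vectors of $\cT$ are linearly independent}. For $\cB\subset\cT$, the inner modes are the modes of the triads of $\cB$. For $\pm\sigma\in\cT\setminus\cB$, the product of the inner factors of $a^\sigma$ is called a \emph{$\cB$-part}. The monomial $1$ is also counted as a $\cB$-part.

\begin{lemma}[Separation of parts]\label{lem:parts}
Different $\cB$-parts have different weights.
\end{lemma}

\begin{proof}
Let $u\ne u'$ have equal weights, with $\deg u\le\deg u'$. They have equal frequencies, so $\deg u'\ge2$. Write $a^{\sigma'}=u'w'$ with $w'$ outer and $\deg w'\le1$.

If $\deg u\ge2$, write $a^\sigma=uw$ in the same way. Comparing frequencies gives $w=w'$. Then $0\ne\sigma-\sigma'\in\spn\cB$, contrary to linear independence.

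If $\deg u\le1$, comparing frequencies gives $\bar u=w'$. One side is inner and the other is outer, so both equal $1$. Then $\sigma'\in\spn\cB$, again a contradiction.
\end{proof}

\begin{lemma}[Propagation]\label{lem:prop}
Let $H_\cB$ be complete, and suppose that no $\cB$-part is exact for it. Let $H'=\sum_{\sigma\in\cT\setminus\cB}Z_\sigma H_\sigma$, where the $Z_\sigma^2$ are linearly independent over $\QQ$.
\begin{enumerate}
\item If $P\in\cK$, $\{P,H_\cB\}=0$ and $\{P,H'\}\equiv0$, then $P$ is algebraic over $\CC(H_\cB,N_1,\dots,N_J)$.
\item Over $\CC(\eps)$, the Hamiltonian $H_\cB+\eps H'$ has exactly $J+1$ independent first integrals.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H'=\sum_uuS_u$ over the $\cB$-parts $u$. By Lemma \ref{lem:calc}(2), $\sum_uu\,L_{u,S_u}P\equiv0$. By Lemmas \ref{lem:parts} and \ref{lem:calc}(1), each summand is exact. Since $L_{u,S_u}P\in\cC$ and $u$ is not exact, $L_{u,S_u}P=0$ for all $u$. Hence $\{\tilde P,H'\}=0$.

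The function $\tilde P$ depends on the inner variables only through $N^\cB$. So it also commutes with the inner actions and with each $H_\tau$, $\tau\in\cB$. We may therefore apply Lemma \ref{lem:lie} to $\tilde P$, choosing couplings on $\cB$ that satisfy its hypothesis. This proves (1), and (2) follows by Lemma \ref{lem:poincare}.
\end{proof}

One triad is not always enough as $\cB$, because its quadratic parts are exact by Lemma \ref{lem:res}(2). Two suitable triads are enough. Say that $\rho$ is \emph{pendant} to $\tau$ if $a^\rho=bS$, where $b$ is a variable of a mode of $\tau$ and the quadratic monomial $S$ involves no mode of $\tau$.

\begin{lemma}[A pendant pair]\label{lem:pendant}
Let $\cB=\{\tau,\rho\}\subset\cT$ with $\rho$ pendant to $\tau$, and let $\eps$ be a real transcendental number. Then $H_\cB=H_\tau+\eps H_\rho$ is complete, and no $\cB$-part is exact for it.
\end{lemma}

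\begin{proof}
Put $D_0=\{\cdot,H_\tau\}$ and $D_1=\{\cdot,H_\rho\}$. In this proof $\equiv$, the operators $L$ and all weights refer to $H_\tau$, unless stated otherwise.

By Lemmas \ref{lem:one} and \ref{lem:res}(1), Lemma \ref{lem:prop} applies to $\{\tau\}$ inside the cluster $\cB$. With Lemma \ref{lem:count} it shows that $H_\cB$ is complete. It also shows that, for rational $P$ in the variables of $\cB$ and every invariant $N_\xi$ of $\cB$,
\begin{equation}\label{eq:inv}
D_0P=0,\quad D_1P\equiv0\quad\Longrightarrow\quad\{P,N_\xi\}=0.
\end{equation}

Suppose that a $\cB$-part $u$, coming from a triad $\sigma$, is exact for $H_\cB$. Then $u\ne1$, so its weight for $\cB$ is nonzero by Lemma \ref{lem:parts}. Take $Q$ and $N_\xi$ from Lemma \ref{lem:calc}(3). Regard $\eps$ as an indeterminate and expand $Q=\sum_l\eps^lQ_l$. Each coefficient satisfies $\{Q_l,N_\xi\}=Q_l$, so a coefficient satisfying the hypothesis of \eqref{eq:inv} is zero. This excludes a pole of order two or more in $\eps$. Hence
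\begin{equation}\label{eq:orders}
D_0Q_{-1}=0,\qquad D_0Q_0+D_1Q_{-1}=u,\qquad D_0Q_1+D_1Q_0=0.
\end{equation}
Write $u=vw$, where $v$ is the $\{\tau\}$-part of $a^\sigma$ and $w$ is a monomial in the modes of $S$. The second equation gives
\begin{equation}\label{eq:first}
b\,L_{b,S}Q_{-1}+\bar b\,L_{\bar b,\bar S}Q_{-1}\equiv vw.
\end{equation}
Replacing $\rho$ by $-\rho$ exchanges $(b,S)$ with $(\bar b,\bar S)$, and we do so when convenient.

\textbf{Case 1: $v\in\{b,\bar b\}$.} We may assume $v=b$. Separating weights in \eqref{eq:first} gives $L_{b,S}Q_{-1}=w$ and $L_{\bar b,\bar S}Q_{-1}=0$. The operator $\delta=\{\tilde Q_{-1},\cdot\}$ is a derivation of both the product and the bracket, and
\[
\delta(bS)=bw,\qquad\delta(\bar b\bar S)=0,\qquad\delta(b\bar b)=0.
\]
The monomial $w$ has no factor in common with $S$, since otherwise $a^\sigma$ and $a^\rho$ would share two factors. So $w$ is a monomial in the factors of $\bar S$, and
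\[
\{w,\bar S\}=0,\qquad\langle m(w),m(S)\rangle\le0.
\]
Apply $\delta$ to the identities \eqref{eq:two} with $b$ in place of $u$. The first gives $\delta(S\bar S)=w\bar S$. The second then reads
\[
\{b,\bar b\}w\bar S=\{b,\bar b\}w\bar S+b\bar b\,\delta\{S,\bar S\}.
\]
By \eqref{eq:sl2}, $\delta N_{m(S)}=0$, so $\delta$ commutes with $\{\cdot,N_{m(S)}\}$. But $bS$ has the positive eigenvalue $|m(S)|^2$ for this operator, while $\delta(bS)=bw$ has a nonpositive one. This is a contradiction.

\textbf{Case 2: $v\notin\{b,\bar b\}$ and $\deg v\ne2$.} By Lemma \ref{lem:parts}, the weights of $v,b,\bar b$ are distinct, so \eqref{eq:first} gives $v\equiv0$. For $\deg v\le1$ this is impossible. If $\deg v=3$, then $\sigma$ is a second triad on the modes of $\tau$. This happens only when their frequencies are in the ratio $1:2:3$, and then $v$ has the form $x_i^2y_j$ or $y_i^2x_j$. Lemma \ref{lem:res}(1) excludes this as well.

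\textbf{Case 3: $\deg v=2$.} Again the weights of $v,b,\bar b$ are distinct. So \eqref{eq:first} gives $D_1Q_{-1}\equiv0$, and $Q_{-1}=0$ by \eqref{eq:inv}. The monomial $v$ is not an action and divides neither $a^\tau$ nor $a^{-\tau}$. It is therefore one of the monomials of Lemma \ref{lem:res}(2) or a mirror image of one.

After possibly exchanging $b$ and $\bar b$, the pair $(v,b)$ is covered by that lemma, with one exception: $\tau$ is nondegenerate, $v=x_iy_j$, and $b$ belongs to the third mode of $\tau$. In this exceptional situation $\tau$ is also pendant to $\rho$, and the $\{\rho\}$-part of $a^\sigma$ is $w$. This monomial has degree at most one and differs from $b$ and $\bar b$. Case 2, applied to $H_\rho+\eps^{-1}H_\tau$, gives a contradiction.

Otherwise take $U$ from Lemma \ref{lem:res}(2). Then $Q_0=Uw+P$ with $D_0P=0$, and the last equation of \eqref{eq:orders} becomes
\[
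\{Uw,bS\}+\{Uw,\bar b\bar S\}+\{P,bS\}+\{P,\bar b\bar S\}\equiv0.
\]
The four terms have the weights of $vb$, $v\bar b$, $b$ and $\bar b$. The first weight differs from the others by the weights of $b^2$, $v$ and $vb^2$. Up to mirror symmetry these are nonconstant monomials in $x_i$ and $y_j$ for different modes $i,j$, and such monomials have nonzero weight. Hence the first term is exact by itself. Taking its residue,
\[
wS\,\Res\{U,b\}+\{w,S\}\,\Res(Ub)=0.
\]
The two summands have different degrees in the variables of $S$ and $\bar S$. So $\Res\{U,b\}=0$, contrary to Lemma \ref{lem:res}(2).
\end{proof}

\section{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Idea of the proof.} We find a pendant pair, switch off the triads that do not affect the Manley--Rowe invariants, and make the pair much stronger than the remaining triads. A single triad is covered by Lemmas \ref{lem:one} and \ref{lem:prime}, so assume that there are at least two.

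\textbf{Step 1: clusters without a pendant pair.} Suppose that no triad is pendant to another. If two triads share exactly one mode, at most one of them contains it twice, so one is pendant to the other. Hence intersecting triads share at least two modes. A triad has at most three modes, so the relation of intersecting is transitive. By (A2), any two triads share at least two modes.

Label the modes by their frequencies. Two modes $\alpha<\beta$ lie together in at most two triads, namely $\{\alpha,\beta,\alpha+\beta\}$ and $\{\beta-\alpha,\alpha,\beta\}$. If $\cT$ contains a degenerate triad, with modes $\alpha$ and $2\alpha$, it therefore consists of this triad and $\{\alpha,2\alpha,3\alpha\}$. We call this the $1:2:3$ cluster.

If there is no degenerate triad, any two triads form a kite. A third triad cannot contain both of their common modes, so it must lie within their four modes. But four distinct positive numbers carry at most two nondegenerate triads: one containing the largest number and one on the other three. So $\cT$ is the kite, which is excluded.

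Thus $\cT$ either contains a pendant pair or is the $1:2:3$ cluster.

\textbf{Step 2: reduction to independent triads.} Start from a pendant pair, or from the two triads of the $1:2:3$ cluster. These two vectors are linearly independent. Add, one at a time, triads that meet the modes already used and bring in a new mode, until all modes are covered. Then add triads that increase the rank, as long as there are any. The result is a connected, linearly independent cluster with the same modes and the same span as $\cT$.

Set the moduli of all other couplings to zero. By linear independence, a rotation of the phases of the modes removes the arguments of the remaining couplings. Since one suitable value of the parameters suffices, we may assume that $\cT$ is linearly independent and that the couplings are real.

\textbf{Step 3: choice of the dominant part.} If there is a pendant pair, let $\cB$ be this pair, with the Hamiltonian of Lemma \ref{lem:pendant}. For the $1:2:3$ cluster, let $\cB$ consist of its nondegenerate triad. Its parts are $1$, $x_1^2y_2$ and $y_1^2x_2$, so Lemmas \ref{lem:one} and \ref{lem:res}(1) apply. In both cases $H_\cB$ is complete and no $\cB$-part is exact.

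\textbf{Step 4: final assembly.} By Lemmas \ref{lem:prop}(2) and \ref{lem:count}, some choice of couplings has $\nu(D)=J+1$. By Lemma \ref{lem:count} again, this holds for almost all moduli. Every rational first integral is then algebraic over $\CC(H,N)$, and by Lemma \ref{lem:prime} it belongs to this field.
\end{proof}

\section{Proof of Theorem \ref{thm:order}}\label{app:order}

\begin{proof}
As in Step 2 above, we may assume that the couplings are real and that $\cT$ is linearly independent. We may also order $\cT$ so that each interaction after the first shares a mode with an earlier one. All $n$ modes are now inner. We prove by induction that for every nonempty initial segment $\cB$, the Hamiltonian
\[
H_\cB=h+\sum_{\tau\in\cB}Z_\tau(a^\tau+a^{-\tau})
\]
is complete when its real coefficients $z$ are algebraically independent.

\textbf{Step 1: one interaction.} Take zero coupling and $h=\sum_j\theta_jI_j^e$ with rationally independent $\theta_j$. Lemma \ref{lem:monomial}, with $\cK_0=\CC(I_1,\dots,I_n)$, gives $\nu=n$. By Lemma \ref{lem:count}, $\nu\le n$ for algebraically independent $z$. For one interaction this is completeness.

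\textbf{Step 2: the next monomial is not exact.} Let $\sigma$ follow $\cB$, let $D=\{\cdot,H_\cB\}$, and suppose that $a^\sigma$ is exact. Take $Q$ and $N_\xi$ from Lemma \ref{lem:calc}(3), and regard $z$ as indeterminates. Substitute $h+\lambda N_\xi^e/e$ for $h$, where $\lambda$ is a new indeterminate. With $\mu=\lambda N_\xi^{e-1}$, we obtain a solution of
\[
(D+\mu)Q=a^\sigma
\]
that is rational in $\mu$. Since $D\mu=0$, its expansion at infinity must be $\sum_{l\ge0}\mu^{-l-1}(-D)^la^\sigma$. Multiplying by the denominator of $Q$ yields a linear recurrence for the coefficients. Hence, for some $s$,
\begin{equation}\label{eq:hankel}
\det\bigl(D^{k+l}a^\sigma\bigr)_{0\le k,l\le s}=0.
\end{equation}

This is a polynomial identity in $z$ and $a$. It therefore holds also for the Hamiltonian $a^\tau+a^{-\tau}$, where $\tau\in\cB$ shares a mode with $\sigma$. Let $d\ge3$ be the order of $\tau$. Choose a complex point with nonzero coordinates at which $I_j=\tau_j$ for the modes of $\tau$ and $a^{-\tau}=-a^\tau$. At this point $Da_{\pm j}=a^{-\tau}a_{\pm j}$ for all modes $j$ of $\tau$. By homogeneity there is a solution in which these variables are proportional to $t^{-1/(d-2)}$ and the others are constant.

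Along this solution $a^\sigma$ is a nonzero multiple of $t^{-\alpha}$ with $\alpha>0$. The derivatives of this function are linearly independent, and \eqref{eq:hankel} is their Wronskian. This is a contradiction.

\textbf{Step 3: the inductive step.} Let $DP=0$ and $\{P,a^\sigma+a^{-\sigma}\}\equiv0$. The monomials $a^{\pm\sigma}$ have distinct weights. By Step 2 and Lemma \ref{lem:calc},
\[
\sum_k\langle\sigma,\xi_k\rangle\frac{\partial P}{\partial N_{\xi_k}}=0.
\]
This equation is nontrivial because $\sigma\notin\spn\cB$. By Lemmas \ref{lem:poincare} and \ref{lem:count}, adding $\sigma$ with a generic coupling lowers $\nu$ by at least one. It lowers the number of Manley--Rowe invariants by exactly one, so completeness is preserved.

At the end of the induction $\nu=J+1$, and Lemmas \ref{lem:count} and \ref{lem:prime} give the theorem.
\end{proof}

\section{Proofs of Corollary \ref{cor} and Proposition \ref{prop:kite}}\label{app:rest}

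\begin{proof}[Proof of Corollary \ref{cor}]
\textbf{Step 1: polynomials vanishing on a trajectory.} A proper complex algebraic set meets the real phase space $\{a_{-j}=\overline{a_j}\}$ in a null set. So for almost every $A^0$, each matrix $W_d$ has its generic rank at $A^0$, and Lemma \ref{lem:prime} applies to the level set through $A^0$.

The coefficient vector of a polynomial of degree at most $d$ that vanishes on the trajectory lies in $\ker W_d(A^0)$. By Lemma \ref{lem:count}, the Zariski closure of the trajectory has dimension at least $2n-J-1$. It is thus the whole irreducible level set, and its ideal is $\cI(A^0)$.

\textbf{Step 2: time averages.} Apply the Birkhoff--Khinchin theorem on the sets $\{N_\omega\le r\}$, $r=1,2,\dots$. For almost every $A^0$ all monomials have time averages, so $G$ exists for every $\phi$.

For a ball $B$ with rational centre and radius, let $Y_B$ be the invariant set of points at which the time average of $\mathbf 1_B$ is zero. Integrating this average over $Y_B$ shows that $B\cap Y_B$ is null. Discard the null set of initial states whose trajectory lies in some $B\cap Y_B$ at some rational time.

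Let a polynomial $f$ be nonzero somewhere on a remaining trajectory. Then $|f|$ is bounded below by a positive constant on a rational ball visited at a rational time, so the time average of $f^2$ is positive. Taking $f=c\cdot\phi$ and using Step 1 proves \eqref{eq:kernel}.

\textbf{Step 3: degrees.} The map $a\mapsto(I_1,\dots,I_n)$ has fibres of dimension $n$, and $\{N=0\}$ is the preimage of the complex span of $\cT$. Over a generic point of this span all $I_j$ are nonzero, so the fibre is a torus on which $H$ is a nonzero Laurent polynomial. Hence $\{H=0,\ N=0\}$ has codimension $J+1$.

In the setting of Theorem \ref{thm:main}, the forms $N_1,\dots,N_J,H$, of degrees $2,\dots,2,3$, are therefore a regular sequence. When the leading forms of generators of an ideal are a regular sequence, they generate its ideal of leading forms. This gives \eqref{eq:degrees}, and \eqref{eq:series} is the corresponding Hilbert series.
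\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kite}]
Let $\tau=e_1+e_2-e_3$ and $\sigma=e_1+e_3-e_4$ have couplings $Z_1$ and $Z_2$. Put $f=a^\tau-a^{-\tau}$ and $g=a^\sigma-a^{-\sigma}$. The two monomials under $\operatorname{Re}$ in $F$ are $a^{\sigma+\tau}$ and $a^{\sigma-\tau}$. Differentiation gives
\begin{align*}
DI_j&=-Z_1\tau_jf-Z_2\sigma_jg,\\
D(a^{\sigma+\tau}+a^{-\sigma-\tau})&=Z_2(2I_4-I_1)f+Z_1(2I_2+I_1)g,\\
D(a^{\sigma-\tau}+a^{\tau-\sigma})&=-Z_2(2I_4-I_3)f+Z_1(2I_2-I_3)g.
\end{align*}
In particular $DL=2Z_1Z_2(Z_1g-Z_2f)$. On substitution, the coefficients of $f$ and $g$ in $DF$ cancel.

Fix positive actions with $L\ne0$, and let $\theta=\arg a^\tau$ and $\psi=\arg a^\sigma$. At $\theta=0$, $\psi=\pi/2$ we have
\[
\partial_\theta H=0,\qquad\partial_\psi H\ne0,\qquad\partial_\theta F=8Z_1Z_2L\sqrt{I_2I_4}\ne0.
\]
Hence $F,H,N_1,N_2$ are functionally independent.
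\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem{NA} K.~S. Narendra, A.~M. Annaswamy, Persistent excitation in adaptive systems, \emph{Int. J. Control} 45 (1987), 127--160.

\bibitem{PSA} A. Padoan, G. Scarciotti, A. Astolfi, A geometric characterization of the persistence of excitation condition for the solutions of autonomous systems, \emph{IEEE Trans. Automat. Control} 62 (2017), 5666--5677.

\bibitem{SF} A. Semenov, A. Fradkov, A priori integral persistent excitation in conservative polynomial ODEs with higher-order interactions, arXiv:2607.00091 (2026).

\bibitem{Shu} Z. Shumaylov, P. Zaika, P. Scholl, G. Kutyniok, L. Horesh, C.-B. Sch\"onlieb, When is a system discoverable from data? Discovery requires chaos, arXiv:2511.08860 (2025).

\bibitem{HBN} K.~L. Harper, M.~D. Bustamante, S.~V. Nazarenko, Quadratic invariants for discrete clusters of weakly interacting waves, \emph{J. Phys. A} 46 (2013), 245501; arXiv:1212.3156.

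\bibitem{MCL} C.~R. Menyuk, H.~H. Chen, Y.~C. Lee, Restricted multiple three-wave interactions: Painlev\'e analysis, \emph{Phys. Rev. A} 27 (1983), 1597--1611.

\bibitem{Rom} F.~J. Romeiras, Integrability of double three-wave interaction, \emph{Phys. Lett. A} 93 (1983), 227--229.

\bibitem{KB} E. Kartashova, M.~D. Bustamante, Resonance clustering in wave turbulent regimes: integrable dynamics, arXiv:1002.4994 (2010).

\bibitem{Dui} J.~J. Duistermaat, Non-integrability of the 1:1:2-resonance, \emph{Ergodic Theory Dynam. Systems} 4 (1984), 553--568.

\bibitem{Chr} O. Christov, Non-integrability of first order resonances in Hamiltonian systems in three degrees of freedom, \emph{Celestial Mech. Dynam. Astronom.} 112 (2012), 149--167.

\bibitem{ZS} V.~E. Zakharov, E.~I. Schulman, On additional motion invariants of classical Hamiltonian wave systems, \emph{Physica D} 29 (1988), 283--320.

\bibitem{Koz} V.~V. Kozlov, \emph{Symmetries, Topology and Resonances in Hamiltonian Mechanics}, Springer, 1996.

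\bibitem{Zig} S.~L. Ziglin, Branching of solutions and nonexistence of first integrals in Hamiltonian mechanics. I, \emph{Funct. Anal. Appl.} 16 (1982), 181--189.

\bibitem{BBBG} D. Burgarth, S. Bose, C. Bruder, V. Giovannetti, Local controllability of quantum networks, \emph{Phys. Rev. A} 79 (2009), 060305.

\bibitem{VSF} N. Vladimirova, M. Shavit, G. Falkovich, Fibonacci turbulence, \emph{Phys. Rev. X} 11 (2021), 021063; arXiv:2101.10418.

\bibitem{Per} J.~V. Pereira, Vector fields, invariant varieties and linear systems, \emph{Ann. Inst. Fourier} 51 (2001), 1385--1405.

\bibitem{Jou} J.-P. Jouanolou, \emph{Th\'eor\`emes de Bertini et applications}, Birkh\"auser, 1983.

\end{thebibliography}

\end{document}
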